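# What a Random Scoring Rule Looks Like: Information Acquisition Meets Limit Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for incentivized information acquisition start from a list of scoring rules, one inducing each action of the agent. Chen, Wu, Wu and Yang (2023) obtain this list by sampling proper scoring rules at random, assuming that every action occupies a sizable share of the volume. We ask what such a random rule looks like. For any fixed number of states and $M$ beliefs drawn from a smooth positive density $\rho$, a uniformly random bounded proper scoring rule is close to one deterministic rule, except with probability exponentially small in $M$. The expected score $G$ of that rule is the unique maximizer of $\int\rho\log\det D^2G$. With two states and uniform beliefs it is the Brier score. Under a limit on stakes, the typical rule is instead an optimal transport map, which yields the Brier score for every number of states. These results follow from a large deviation principle with an explicit rate. As a consequence, barring ties, all actions but one have exponentially small volume, and we determine the exact exponent of each.

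## 1 Introduction

A firm that starts working with an outside forecaster rarely knows which research methods the forecaster has, or what they cost. One way to find out is to offer a different payment scheme every week and watch the response. Each scheme must respect a budget and reward honest reports. With nothing else to go on, the firm may draw uniformly from the schemes that meet these two requirements, hoping that a modest number of draws will provoke a variety of behavior.

This experiment appears in the online framework of Chen et al. (2023). Their agent chooses among $K$ costly actions and then holds one of $M$ possible beliefs about the state. Their algorithm needs an *action-informed oracle*, meaning one scoring rule that strictly induces each action, and they show that regret can be linear without it. For general information structures they build the oracle by random sampling. This takes $O(M\eta^{-1}K\log K)$ rounds if every action is induced, with a margin, on a fraction $\eta$ of the volume of strongly proper rules. The size of $\eta$ is left as an assumption. To estimate it, one must answer a more basic question:

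> *What does a uniformly random proper scoring rule look like?*

Concretely, fill a table that has one row per belief and one column per state with independent uniform payments from $[0,1]$. Then condition on truthful reporting being optimal.

There are three difficulties. First, with three or more states the beliefs have no linear order, so the incentive constraints cannot be decoupled by passing to increments. Second, properness is a global condition, and tables designed separately on different regions of the simplex need not fit together. Third, the entropy that emerges does not see kinks of the expected score, so its concavity does not imply that there is only one typical rule.

We prove that a rule with expected score $G$ has entropy proportional to $J(G)=\int\rho\log\det D^2G$, up to an additive constant (Theorem 4.1). We then show that $J$ has exactly one maximizer, whatever the number of states, and that a random rule concentrates there (Theorem 4.2). The uniqueness proof has an economic reading: giving the agent a very weak free signal preserves the budget and strictly raises the entropy of any kinked rule of finite entropy. We compute the typical rule for two states (Corollary 4.3), and for any number of states under a limit on stakes (Theorem 4.4). Finally, we find the exact exponential order of the volume of every action (Corollary 4.5). In a two-action example with constant incentive margins, a randomly sampled payment table induces effort with probability at most $0.38^M$ (Corollary 4.6).

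### 1.1 Related Work

**Online Information Acquisition.** Cacciamani et al. (2023) extend the model of Chen et al. (2023) to several agents, and Wang et al. (2025) improve the sample complexity of finding the best rule. Both assume an oracle of the same kind. Volume assumptions on best-response regions go back to Letchford et al. (2009), and Peng et al. (2019) construct Stackelberg games that are exponentially hard to learn. Chen et al. also construct an instance with an arbitrarily thin region. Our small regions arise for generic costs and fixed margins. We know of no earlier asymptotic computation of these volumes.

**Distinguished Scoring Rules.** The correspondence between proper rules and convex functions is classical (Savage, 1971; Gneiting and Raftery, 2007). Particular rules have been singled out by axioms, as in Selten's (1998) characterization of the Brier score, or by optimizing incentives (Chen and Yu, 2021; Neyman et al., 2021; Li et al., 2022). Here a rule is singled out by being typical.

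**Limit Shapes.** Random convex polygons and chains have limit shapes governed by affine length (Vershik, 1994; Sinai, 1994; Bárány, 1995, 1999; Bates and Sen, 2026). Our two-state case is close in spirit to that planar theory. The closest multivariate result we know is due to Narayanan and Sheffield (2021). They prove large deviations for hives, which are discretely concave functions on a planar lattice, in terms of an implicitly defined surface tension. Our theorem covers ordinary convexity in every dimension, counts slopes as well as values, and has an explicit rate with a unique optimizer. Baxendale and Wong (2019) study a different random model of concave functions on the simplex, and Berman (2013) derives optimal transport maps from permanental point processes.

We borrow the general plan of cutting and gluing from variational principles for random surfaces (Cohn et al., 2001). Localizing at points of twice differentiability is familiar from the study of affine surface area (Ludwig and Reitzner, 1999). For constant $\rho$, the functional $J$ is the energy of Abreu's equation. Its semicontinuity is known, as is uniqueness of maximizers with prescribed boundary values (Zhou, 2010, following Trudinger and Wang, 2005). That uniqueness argument uses the Dirichlet problem for the Monge–Ampère equation. A payment cap prescribes no boundary values, so we need a different argument.

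## 2 The Random Scoring Rule Model

### 2.1 Basics of Scoring Rules

There are $n=d+1\ge2$ states. We identify a belief with its first $d$ coordinates, a point of $\Delta=\{x\in\mathbb R_+^d:\sum_{\omega\le d}x_\omega\le1\}$, and set $x_n=1-\sum_{\omega\le d}x_\omega$. The vertices of $\Delta$ are $e_1,\dots,e_d$ and $e_n=0$. The pairing $\langle s,x\rangle=\sum_\omega s_\omega x_\omega$ and the norms $\|x\|_1,\|x\|_2$ use all $n$ coordinates. Derivatives and the Euclidean norm $|x|$ are taken in $\mathbb R^d$. For a set, $|\cdot|$ denotes Lebesgue measure.

We normalize the payment cap to one. A scoring rule is a map $S:\Delta\to[0,1]^n$ that pays $S(x,\omega)$ for report $x$ in state $\omega$. It is *$\beta$-strongly proper* if
$$\langle S(x),x\rangle-\langle S(x'),x\rangle\ge\tfrac\beta2\|x-x'\|_1^2\quad\text{for all }x,x',$$
and *proper* if this holds with $\beta=0$. The Brier score is $S^{\rm Br}(x,\omega)=\frac12(1+2x_\omega-\|x\|_2^2)$.

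The expected scores $G(x)=\langle S(x),x\rangle$ of proper rules form the class
$$\mathcal G=\Big\{x\mapsto\max_{s\in\mathcal K}\langle s,x\rangle:\ \mathcal K\subseteq[0,1]^n\text{ nonempty and compact}\Big\}.$$
This class is convex and compact in the uniform norm, and its members are $\sqrt d$-Lipschitz. A Lipschitz convex function $G$ belongs to $\mathcal G$ exactly when
$$S_G(x,\omega):=G(x)+\nabla G(x)\cdot(e_\omega-x)\in[0,1]\quad\text{for all }\omega\text{ and almost all }x.\tag{1}$$
In that case every supporting affine function at an interior point has the form $\langle s,\cdot\rangle$ with $s\in[0,1]^n$.

As in Chen et al. (2023), action $k$ costs $c_k$ and produces a belief with law $q_k$ on a finite set $\Sigma=\{\sigma_1,\dots,\sigma_M\}$. The agent chooses $k$ to maximize $\int G\,dq_k-c_k$.

### 2.2 The Volume of a Class of Rules

There are two natural ways to measure volume, and we treat both with a switch $\iota\in\{0,1\}$. For a class $\mathcal C$ of convex functions and a finite set $X$ of interior points, define the set of *data*
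$$\mathcal C[X]=\begin{cases}\{(G(x))_{x\in X}:G\in\mathcal C\},&\iota=0,\\ \{(G(x),y_x)_{x\in X}:G\in\mathcal C,\ y_x\in\partial G(x)\},&\iota=1.\end{cases}$$
When $\iota=0$ we record expected scores. When $\iota=1$ we record payment tables. Indeed, the map from $(G(x),y)$ to the row $(G(x)+y\cdot(e_\omega-x))_\omega$ has determinant $\pm1$, and it identifies $\mathcal G[\Sigma]$ with
$$\{s\in[0,1]^{M\times n}:\langle s_i,\sigma_i\rangle\ge\langle s_j,\sigma_i\rangle\text{ for all }i,j\}.$$
We put
$$N=1+\iota d,\qquad\alpha=\iota+2/d,\qquad\lambda=\iota+1/d.$$
Here $N$ is the number of coordinates per belief.

> **Drawing a random proper scoring rule**
>
> Fix a probability density $\rho$ that is positive and $C^2$ on the closed simplex.
> 1. Draw $\sigma_1,\dots,\sigma_M$ independently from $\rho$, and keep them fixed.
> 2. Draw $s$ uniformly from $\mathcal G[\Sigma]$. Write $\mathbb P_\Sigma$ for its law.
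> 3. Let $G_s\in\mathcal G$ be any measurably chosen function with data $s$. For tables, take $G_s=\max_i\langle s_i,\cdot\rangle$.

"With high probability" (w.h.p.) refers to the draw of $\Sigma$, as $M\to\infty$ with $n$ and $\rho$ fixed.

## 3 The Entropy of a Scoring Rule

This section estimates the volume of the rules near a given one. Section 3.1 explains the answer informally, and Section 3.2 states the estimates. Their proofs are in Appendix A.

### 3.1 Overview

Suppose $G$ has Hessian $A$ near $x$. In coordinates that turn $A$ into the identity, neighboring beliefs are at distance $r\approx(\sqrt{\det A}/(M\rho))^{1/d}$. Convexity lets the value at a belief move by about $r^2$ and each coordinate of the slope by about $r$. In the original coordinates, this gives a volume of order $(M\rho)^{-\alpha}(\det A)^\lambda$ per belief. A uniform sample remains uniform under linear maps, which suggests that the missing constant is the same for every $A$.

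Accordingly, for a set $X$ of $m$ points and a Lipschitz convex $G$ on $\Delta$, define
$$W(\mathcal C,X)=\log|\mathcal C[X]|+\alpha m\log m,\qquad J(G)=\int_\Delta\rho\log\det D^2G,$$
with $W(\mathcal C,\emptyset)=0$. Here $D^2G$ is the pointwise Hessian. By Alexandrov's theorem, $G$ has a second-order expansion almost everywhere, and $D^2G$ is the density of the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 1992). Integration along lines shows that $\operatorname{tr}D^2G$ is integrable, so $J(G)\in[-\infty,\infty)$.

### 3.2 Cutting and Gluing

Let $\|F\|_{\rm Lip}=\|F\|_\infty+\operatorname{Lip}(F)$. Let $\mathcal N(G,\epsilon)$ be the set of convex $F$ with $\|F-G\|_{\rm Lip}\le\epsilon$. Our first bound holds for every configuration of points.

**Lemma 3.1 (Crude bound).** *If $\mathcal C$ consists of convex functions on a convex body $D$ with $\|F\|_{\rm Lip}\le R$, then $W(\mathcal C,X)\le C(D,R)\,m$ for every set $X$ of $m$ interior points.*

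The local model is the paraboloid $p(z)=|z|^2/2$ over $Q=[-\frac12,\frac12]^d$. For $0<\delta\le1$, let $\mathcal F_\delta$ be the class of convex $f$ on $2Q$ with $|f-p|\le\delta$. These functions are uniformly Lipschitz on $\frac32Q$.

A *$\delta$-cell* for a convex function $G$ on $D$ is a map $T(z)=x_0+hA^{-1/2}z$, with $h>0$ and $A\succ0$, such that $T(2Q)\subset\operatorname{int}D$ and $h^{-2}(G-l)\circ T\in\mathcal F_\delta$ for some affine function $l$.

Fix $0<\theta\le\frac12$ and $\delta\le\frac12$. Consider finitely many $\delta$-cells $T_j$, with parameters $h_j,A_j,l_j$, such that the sets $T_j((1+\theta)Q)$ have disjoint interiors. Put $P_j=T_j(Q)$. Given a set $X$ of $M$ interior points, choose subsets $X_j\subseteq X\cap P_j$ of sizes $m_j$. Let $X_0$ consist of the $uM$ points left over, and set
$$\Xi(\delta)=\frac1M\sum_{j\ge1}\Big[W(\mathcal F_\delta,T_j^{-1}X_j)+m_j\Big(\lambda\log\det A_j-\alpha\log\frac{m_j}{M|P_j|}\Big)\Big].$$
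Terms with $m_j=0$ are zero. To measure crowding, put
$$r_x=\min\Big\{M^{-1/d},\ \tfrac12\operatorname{dist}(x,X\setminus\{x\})\Big\},\qquad\ell_x=-\log(Mr_x^d)\ge0,\qquad L=\frac1M\sum_{x\in X}\ell_x^2.$$

**Lemma 3.2 (Cutting and gluing).**

*(i) If every $F\in\mathcal C$ is convex, with $\|F\|_{\rm Lip}\le R$ and $\|F-G\|_\infty\le\delta\min_jh_j^2$, then*
$$W(\mathcal C,X)/M\le\Xi(2\delta)+C(D,R)\,u+\alpha u\log(1/u).$$

*(ii) For $\epsilon,\Lambda>0$ there is $\delta_0=\delta_0(D,\epsilon,\theta,\Lambda)\in(0,\frac12]$ such that, if $\delta\le\delta_0$, $h_j\le\delta_0$ and $A_j\preceq\Lambda\,\mathrm{Id}$ for all $j$, then*
$$W(\mathcal N(G,\epsilon),X)/M\ge\Xi(\delta)-C(D,\epsilon)\,u-\alpha\sqrt{uL}.$$

Applying part (ii) to the paraboloid itself produces the missing constant. Let $U_m$ be a set of $m$ independent uniform points in $Q$.

**Lemma 3.3 (Local constant).** *There is a finite $\gamma=\gamma(d,\iota)$ such that, for each $\theta>0$ and all sufficiently small $\delta>0$,*
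$$\Pr\big(|W(\mathcal F_\delta,U_m)/m-\gamma|\le\theta\big)\to1\quad\text{as }m\to\infty.$$

Write $\Phi(G)=\gamma+\lambda J(G)-\alpha\int\rho\log\rho$.

**Proposition 3.4 (Volume near a rule).** *Let $G$ be Lipschitz and convex on $\Delta$, and let $a\in\mathbb R$.*

*(i) If $a>\Phi(G)$ and $R>0$, there is $\epsilon>0$ such that the class $\mathcal C$ of convex $F$ with $\|F\|_{\rm Lip}\le R$ and $\|F-G\|_\infty\le\epsilon$ satisfies $W(\mathcal C,\Sigma)\le aM$ w.h.p.*

*(ii) If $a<\Phi(G)$, then for every $\epsilon>0$ we have $W(\mathcal N(G,\epsilon),\Sigma)\ge aM$ w.h.p.*

The lower bound uses a Lipschitz neighborhood because the payment constraints (1) involve the gradient.

## 4 Theoretical Results

Unless stated otherwise, the results hold for both values of $\iota$ and every $n\ge2$.

**Theorem 4.1 (Volume and large deviations).** *The functional $J$ is upper semicontinuous on $\mathcal G$ and has a finite maximum $J^*$. In probability,*
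$$\frac1M\log|\mathcal G[\Sigma]|+\alpha\log M\ \longrightarrow\ \gamma+\lambda J^*-\alpha\int\rho\log\rho.$$
*Let $I(G)=\lambda(J^*-J(G))$ and $a\in\mathbb R$.*

- *If $\mathcal E\subseteq\mathcal G$ is closed and $a<\inf_{\mathcal E}I$, then $\mathbb P_\Sigma(G_s\in\mathcal E)\le e^{-aM}$ w.h.p.*
- *If $\mathcal E\subseteq\mathcal G$ is relatively open and $a>\inf_{\mathcal E}I$, then $\mathbb P_\Sigma(G_s\in\mathcal E)\ge e^{-aM}$ w.h.p.*

*Proof.* See Appendix B. ∎

Thus a table of independent uniform payments is proper with probability $\big((c+o(1))M^{-(n+1)/(n-1)}\big)^M$, for a constant $c=c(n,\rho)>0$. We do not have a general formula for $\gamma$, but it cancels from the rate $I$.

**Theorem 4.2 (The typical rule).** *The functional $J$ has a unique maximizer $G^*$ on $\mathcal G$. For each $\epsilon>0$ there is $c>0$ such that w.h.p.*
$$\mathbb P_\Sigma(\|G_s-G^*\|_\infty\ge\epsilon)\le e^{-cM}.$$
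*For tables, the same conclusion holds for the event $\frac1M\sum_i\|s_i-S_{G^*}(\sigma_i)\|_\infty\ge\epsilon$.*

*Proof.* See Appendix C. ∎

Both notions of volume therefore select the same rule. With two states it has a closed form.

**Corollary 4.3 (The Brier score).** *Let $n=2$, and let $x$ be the probability of state 1. Let $b\in[0,1]$ maximize $\int\rho\log L_b$, where $L_b(x)=bx+(1-b)(1-x)$. Then*
$$S_{G^*}(x,1)=\int_0^x\frac{(1-z)\rho(z)}{L_b(z)}\,dz,\qquad S_{G^*}(x,2)=\int_x^1\frac{z\rho(z)}{L_b(z)}\,dz.$$
*If $\rho$ has mean $\frac12$, then $(G^*)''=2\rho$. If $\rho$ is uniform, the typical rule is exactly the Brier score. For $n\ge3$ and uniform $\rho$, the typical rule is not the Brier score, even up to scaling and state-dependent transfers.*

The Brier score returns in every dimension when we limit how much the agent can stake. The *stakes* of row $i$ are $y_i=(s_{i\omega}-s_{in})_{\omega\le d}$, which is the slope of $\langle s_i,\cdot\rangle$. Recall that the *Brenier map* between two densities is the unique gradient of a convex function that carries the first to the second. It is the optimal transport map for quadratic cost.

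**Theorem 4.4 (Limited stakes).** *Let $Y\subseteq[-\frac14,\frac14]^d$ be a convex body with $0$ in its interior. Let $\mathsf T$ be the Brenier map from $\rho$ to the uniform law on $Y$. For tables and each $\epsilon>0$, there is $c>0$ such that w.h.p.*
$$\mathbb P_\Sigma\Big(\frac1M\sum_i|y_i-\mathsf T(\sigma_i)|\ge\epsilon\ \Big|\ y_1,\dots,y_M\in Y\Big)\le e^{-cM}.$$
*In particular, suppose that $\rho$ is uniform and no payment may fall more than $1/(4n)$ below the average of its row. Then the limiting stakes are those of $\frac14S^{\rm Br}$, for every $n$.*

We now return to the agent. Fix costs $c_k$ and laws $\bar q_k$ on $\Delta$. Suppose that the laws $q_k$ on $\Sigma$ converge weakly to $\bar q_k$, in probability. For example, one may round a belief drawn from $\bar q_k$ to the nearest point of $\Sigma$. Define the limiting margin of action $k$ by
$$\operatorname{mar}_k(G)=\int G\,d\bar q_k-c_k-\max_{j\ne k}\Big(\int G\,d\bar q_j-c_j\Big).$$
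Let $\eta_k$ be the $\mathbb P_\Sigma$-probability that $k$ is a best response.

**Corollary 4.5 (Volume of an action).** *If $\operatorname{mar}_k$ is positive somewhere on $\mathcal G$, then in probability*
$$-\frac1M\log\eta_k\ \longrightarrow\ I_k:=\lambda\Big(J^*-\max_{G\in\mathcal G:\ \operatorname{mar}_k(G)\ge0}J(G)\Big)<\infty.$$
*Moreover, $I_k=0$ if and only if $\operatorname{mar}_k(G^*)\ge0$.*

For cost vectors outside finitely many hyperplanes, $G^*$ has a single best response. Every other strictly inducible action then has exponentially small volume, however large a margin it admits. The next result transfers this to the strongly proper rules sampled by Chen et al. (2023).

**Corollary 4.6 (The sampling oracle).**

*(i) If $n\beta<1-e^{-I_k/N}$, then w.h.p. action $k$ is a best response on an exponentially small fraction of the volume of $\beta$-strongly proper rules.*

*(ii) Let $n=2$ and let $\rho$ be uniform. Suppose shirking is free and yields the point of $\Sigma$ nearest to $\frac12$, while working costs $\frac16$ and yields a uniform point of $\Sigma$. Each action can be induced with limiting margin at least $\frac1{12}$. Yet for every $0\le\beta<\frac12$, w.h.p. the fraction of $\beta$-strongly proper rules that induce work is at most $0.38^M$ for tables, and at most $0.62^M$ for expected scores.*

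The last four results are proved in Appendix D.

The sampling guarantee of Chen et al. is conditional on $\eta$, and we do not contradict it. We show that its factor $\eta^{-1}$ hides an exponential dependence on $M$. For a fixed number of states, this dependence comes from the choice of the uniform measure. If every action can be induced with margin $\varepsilon$, then an $\varepsilon/4$-net of $\mathcal G$ contains an oracle with margin $\varepsilon/2$. By Bronshtein's theorem (Appendix A.1), the net can be taken to have $\exp(O(\varepsilon^{-d/2}))$ elements, whatever the value of $M$.

## 5 Conclusion

With many randomly placed beliefs, almost all bounded proper scoring rules are close to a single rule, and uniform sampling almost always elicits that rule's best response. We do not know whether the typical rule is smooth, or has a closed form, when there are three or more states. It would also be interesting to treat beliefs on a regular grid, where invariance under linear maps is lost, and to let the number of states grow with $M$.

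## Appendix A. Proofs for Section 3

We begin with two elementary tools.

**Bumps.** Fix a smooth function $\chi$ that is supported in the open unit ball and equals one near the origin. For $x\in X$ and $(t_0,t)\in[-1,1]^{1+d}$, define
$$b_x(x+r_xz)=c\,r_x^2\,\chi(z)(t_0+t\cdot z).$$
For small $c=c(d)$ we have $|b_x|\le r_x^2$, $|\nabla b_x|\le1$ and $\|D^2b_x\|\le1$. The supports are disjoint, and $b_x$ vanishes near every other point of $X$. Hence $p+\sum_xb_x$ is convex. As $(t_0,t)$ varies, the data of $b_x$ at $x$ fill a box of volume
$$(2c)^Nr_x^{d\alpha}=(2c)^NM^{-\alpha}e^{-\alpha\ell_x}.\tag{2}$$

**Crowding.** For independent points with a bounded density, a union bound gives $\Pr(Mr_x^d\le t)\le Ct$ for each sample point and all $t<1$. Therefore, uniformly in $M$,
$$\mathbb E\ell_x^2\le C\quad\text{and}\quad\mathbb EL\le C.\tag{3}$$

### A.1 Proof of Lemma 3.1

Bronshtein's (1976) theorem states that, for $\epsilon\le1$, the convex functions on $D$ with $\|F\|_{\rm Lip}\le R$ can be covered by $\exp(C\epsilon^{-d/2})$ uniform balls of radius $\epsilon$. Take $\epsilon=m^{-2/d}$. The vectors of values on $X$ then occupy volume at most $e^{Cm}(2m^{-2/d})^m$. This proves the case $\iota=0$.

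For $\iota=1$, sum the subgradient inequalities along any permutation $\pi$ of $X$. This gives the usual cyclic monotonicity condition
$$\sum_xy_x\cdot x\ge\sum_xy_x\cdot\pi(x).$$
For $\pi\ne\mathrm{id}$, equality defines a hyperplane in the variables $(y_x)$. So the $m!$ permuted copies of the set of slope vectors overlap only in null sets. They all lie in $[-R,R]^{dm}$, and hence each has volume at most $(2R)^{dm}/m!$. The set $\mathcal C[X]$ lies in the product of its value and slope projections. Multiplying the two bounds and using $m!\ge(m/e)^m$ finishes the proof. ∎

### A.2 Proof of Lemma 3.2

The map $f\mapsto l_j+h_j^2f\circ T_j^{-1}$ acts affinely on the data at each point. Since $|P_j|=h_j^d(\det A_j)^{-1/2}$, its Jacobian per point is
$$h_j^2\big(h_j^d\sqrt{\det A_j}\big)^\iota=|P_j|^\alpha(\det A_j)^\lambda.\tag{4}$$

**Cutting.** Under the assumptions of (i), every $F\in\mathcal C$ satisfies $h_j^{-2}(F-l_j)\circ T_j\in\mathcal F_{2\delta}$. We have $\mathcal C[X]\subseteq\mathcal C[X_0]\times\prod_{j\ge1}\mathcal C[X_j]$. Bound the factors with $j\ge1$ using (4), and the first factor using Lemma 3.1. Taking logarithms and adding $\alpha M\log M$ gives (i).

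**Gluing.** Choose a smooth $\psi:\mathbb R^d\to[-1,1]$ that equals $1$ near $Q$ and $-1$ outside $(1+\theta/2)Q$. Let $g_j=h_j^{-2}(G-l_j)\circ T_j$. Given arbitrary $f_j\in\mathcal F_\delta$, define $\phi$ by
$$\phi\circ T_j=h_j^2\max\{0,\ f_j-g_j+3\delta\psi\}\quad\text{on }(1+\theta)Q,$$
and set $\phi=0$ elsewhere. Since $|f_j-g_j|\le2\delta$, the function $\phi$ vanishes outside the sets $T_j((1+\theta/2)Q)$. For the same reason,
$$G+\phi=l_j+h_j^2(f_j\circ T_j^{-1}+3\delta)\quad\text{near }P_j.\tag{5}$$
We also have $|\phi|\le5\delta\max_jh_j^2$ and $\operatorname{Lip}(\phi)\le\sqrt\Lambda\,(C+3\delta\|\nabla\psi\|_\infty)\max_jh_j$.

Choose $\nu=\nu(D,\epsilon)>0$ so that $\nu\|2p+\sum_{x\in X_0}b_x\|_{\rm Lip}\le\epsilon/2$ for all choices of bumps. Then choose $\delta_0$ so that $\|\phi\|_{\rm Lip}\le\epsilon/2$ and $3\delta_0\Lambda\|D^2\psi\|_\infty\le\nu$.

On $T_j((1+\theta)Q)$, the function $G+\phi+\nu p$ is the maximum of $G+\nu p$ and
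$$l_j+h_j^2(f_j+3\delta\psi)\circ T_j^{-1}+\nu p.$$
The latter is convex because the Hessian of $h_j^2\psi\circ T_j^{-1}$ has norm at most $\Lambda\|D^2\psi\|_\infty$. Thus $G+\phi+\nu p$ is locally convex on $D$, and so it is convex. Consequently
$$F=(G+\phi+\nu p)+\nu\Big(p+\sum_{x\in X_0}b_x\Big)\in\mathcal N(G,\epsilon).$$

By (5), the data of $F$ on $\bigcup_{j\ge1}X_j$ range over a fixed affine image of $\prod_j\mathcal F_\delta[T_j^{-1}X_j]$, with Jacobian (4) per point. Once the $f_j$ are chosen, varying the bumps leaves those data unchanged and moves the data on $X_0$ over a product of boxes. Fubini's theorem and (2) give
$$W(\mathcal N(G,\epsilon),X)\ge M\,\Xi(\delta)+\sum_{x\in X_0}\big(N\log(2c\nu)-\alpha\ell_x\big).$$
Finally, $\sum_{x\in X_0}\ell_x\le M\sqrt{uL}$ by Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 3.3

Put $\gamma_m(\delta)=\mathbb EW(\mathcal F_\delta,U_m)/m$, which is nondecreasing in $\delta$, and define
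$$\gamma=\inf_{\delta>0}\ \limsup_{m\to\infty}\gamma_m(\delta).$$
Lemma 3.1 on $\frac32Q$ gives $\gamma_m(\delta)\le C$. If $m^{-2/d}\le\delta$, then $p+\sum_xb_x\in\mathcal F_\delta$, so (2) and (3) give $\gamma_m(\delta)\ge-C$. These constants do not depend on $\delta$, so $\gamma$ is finite.

**Concentration.** Let $m\ge2$ and $m^{-2/d}\le\delta$. Let $\mathcal A=\mathcal F_\delta[U_m]$, a convex set, and let $\mathcal A_x=\mathcal F_\delta[U_m\setminus\{x\}]$ be its projection. The fibers of this projection are uniformly bounded, so $|\mathcal A|\le C|\mathcal A_x|$.

The functions $p+b_x$ show that one fiber contains a box $B$ whose $N$-dimensional volume is given by (2) with $M=m$. Since $\mathcal A\supseteq(1-\frac1m)\mathcal A+\frac1mB$, Fubini's theorem gives
$$|\mathcal A|\ge(1-\tfrac1m)^{N(m-1)}m^{-N}|B|\,|\mathcal A_x|\ge(em)^{-N}|B|\,|\mathcal A_x|.$$
Hence $\big|\log|\mathcal A|-\log|\mathcal A_x|\big|\le C(\log m+\ell_x)$.

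The Efron–Stein inequality states that $\operatorname{Var}V\le\sum_i\mathbb E(V-V_i)^2$ whenever $V$ is a function of independent variables and $V_i$ does not depend on the $i$th one (Boucheron et al., 2013). Together with (3), it yields
$$\operatorname{Var}W(\mathcal F_\delta,U_m)\le Cm\log^2m.$$
By the definition of $\gamma$ and Chebyshev's inequality, it remains to prove that $\liminf_M\gamma_M(\epsilon)\ge\gamma$ for every $\epsilon\in(0,1]$.

**The lower limit.** Fix a small $\theta>0$ and let $\delta=\delta_0(2Q,\epsilon,\theta,1)$. Choose a large $m$ with $\gamma_m(\delta)\ge\gamma-\theta$. For $M\to\infty$, divide $Q$ into $k^d$ equal cubes, where
$$k=\big\lfloor(M/m)^{1/d}(1+\theta)^{-2}\big\rfloor.$$
Shrink each cube about its center by the factor $1+\theta$ to obtain $P_j$. For large $M$ these cubes define $\delta$-cells for $G=p$, with $A_j=\mathrm{Id}$ and $h_j\le\delta_0$. Also $M|P_j|\to(1+\theta)^dm$.

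Let $X=U_M$. Let $X_j$ be the first $m$ sample points in $P_j$ if there are that many, and let it be empty otherwise. If $m$ was chosen large enough, Chebyshev's inequality shows that each $X_j$ is nonempty with probability at least $1-\theta$ for all large $M$. Since $k^dm/M\to(1+\theta)^{-2d}$, we get $\mathbb Eu\le C\theta$.

Given that it is nonempty, $T_j^{-1}X_j$ has the law of $U_m$. As $M|P_j|\ge m$, it follows that $\mathbb E\,\Xi(\delta)\ge(1-\mathbb Eu)(\gamma-\theta)$. Now use $\mathcal N(p,\epsilon)\subseteq\mathcal F_\epsilon$, Lemma 3.2(ii), and $\mathbb E\sqrt{uL}\le\sqrt{\mathbb Eu\,\mathbb EL}$. We obtain
$$\liminf_M\gamma_M(\epsilon)\ge\gamma-C(\epsilon)\sqrt\theta.$$
Let $\theta\to0$. ∎

### A.4 Proof of Proposition 3.4

First suppose $J(G)>-\infty$. Then $D^2G\succ0$ almost everywhere, and
$$\Gamma=\gamma+\lambda\log\det D^2G-\alpha\log\rho$$
is integrable, with $\int\rho\Gamma=\Phi(G)$. Fix a small $\theta>0$. Let $\epsilon_0$ be the given $\epsilon$ in part (ii), and let $\epsilon_0=1$ in part (i). Below, the constants in $O(\theta)$ depend only on $G$ and $\rho$.

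**Choosing the cells.** Let $E$ be the set of interior Lebesgue points of $\rho\Gamma$ at which $G$ has a second-order expansion with $\Lambda^{-1}\mathrm{Id}\preceq D^2G\preceq\Lambda\,\mathrm{Id}$. Take $\Lambda$ so large that $\int_{\Delta\setminus E}\rho(1+|\Gamma|)\le\theta$. Then take $\delta\le\delta_0(\Delta,\epsilon_0,\theta,\Lambda)$ so small that Lemma 3.3 applies to both $\delta$ and $2\delta$.

For $v\in E$, put $A=D^2G(v)$, $T(z)=v+hA^{-1/2}z$ and $\hat P=T((1+\theta)Q)$. For all sufficiently small $h\le\delta_0$, the following hold:

- $T$ is a $\delta$-cell for $G$;
- $\rho\ge(1-\theta)\rho(v)$ on $\hat P$;
- the averages of $|\rho-\rho(v)|$ and $|\rho\Gamma-\rho(v)\Gamma(v)|$ over $\hat P$ are at most $\theta$.

These parallelepipeds have uniformly bounded eccentricity. By the Vitali covering theorem, we can choose finitely many disjoint ones $\hat P_j$, with centers $v_j$, such that $\rho(1+|\Gamma|)$ has integral at most $2\theta$ over the uncovered part of $\Delta$. Put $\pi_j=(1-\theta)\rho(v_j)|P_j|$. Since $|P_j|=(1+\theta)^{-d}|\hat P_j|$,
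$$\sum_j\pi_j=1+O(\theta),\qquad\sum_j\pi_j\Gamma(v_j)=\Phi(G)+O(\theta).$$
The cells do not depend on $M$.

**Choosing the points.** Independently assign each $\sigma_i\in P_j$ to $X_j$ with probability $(1-\theta)\rho(v_j)/\rho(\sigma_i)$. Then $m_j/M\to\pi_j$ in probability. Given $m_j$, the set $T_j^{-1}X_j$ has the law of $U_{m_j}$. Lemma 3.3 therefore shows that w.h.p.
$$u=O(\theta),\qquad\Xi(\delta)=\Phi(G)+O(\theta),\qquad\Xi(2\delta)=\Phi(G)+O(\theta).$$

**The two bounds.** Part (i) follows from Lemma 3.2(i), with $\theta$ small and $\epsilon=\delta\min_jh_j^2$.

For part (ii), (3) gives $\Pr(L>\theta^{-1/2})\le C\sqrt\theta$. So Lemma 3.2(ii) gives
$$W(\mathcal N(G,\epsilon),\Sigma)/M\ge\Phi(G)-C(G,\rho,\epsilon)\,\theta^{1/4}$$
outside an event of probability $C\sqrt\theta+o(1)$. Since $\theta$ is arbitrary, (ii) follows.

**Infinite entropy.** If $J(G)=-\infty$, only (i) needs proof. For $\tau>0$ the number $J(G+\tau p)$ is finite, and it decreases to $-\infty$ as $\tau\downarrow0$ by monotone convergence. Choose $\tau$ with $\Phi(G+\tau p)<a$. Adding $\tau p$ to a class translates its data and preserves their volume. We may therefore apply the case already proved to $G+\tau p$, with a larger $R$. ∎

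## Appendix B. Proof of Theorem 4.1

For $G\in\mathcal G$ and $0<\tau<1$, let $G^\tau=(1-\tau)G+\tau/2$. Its payments lie in $[\tau/2,1-\tau/2]$. By (1),
$$\mathcal N(G^\tau,\epsilon)\subseteq\mathcal G\quad\text{for }\epsilon\le\tau/4,\qquad J(G^\tau)=J(G)+d\log(1-\tau).\tag{6}$$

**Semicontinuity.** Let $a>\Phi(G)$, and take $\epsilon$ from Proposition 3.4(i) with $R=1+\sqrt d$. Suppose $F\in\mathcal G$ and $\|F-G\|_\infty<\epsilon$. For small $\tau$ and then small $\epsilon'$, the set $\mathcal N(F^\tau,\epsilon')$ lies in the class of part (i). Comparing with part (ii) gives $\Phi(F^\tau)\le a$, and hence $\Phi(F)\le a$. So $J$ is upper semicontinuous and attains its maximum on the compact set $\mathcal G$. The Brier score shows that $J^*>-\infty$.

**Total volume.** A closed set $\mathcal E\subseteq\mathcal G$ is covered by finitely many of the neighborhoods in Proposition 3.4(i). Consequently
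$$W(\mathcal E,\Sigma)\le aM\quad\text{w.h.p., for every }a>\sup_{\mathcal E}\Phi.\tag{7}$$
Apply this with $\mathcal E=\mathcal G$. The matching lower bound follows from (6) and Proposition 3.4(ii), starting from a maximizer of $J$. Thus $W(\mathcal G,\Sigma)/M\to\max_{\mathcal G}\Phi$ in probability.

**Large deviations.** If $G_s\in\mathcal E$, then $s\in\mathcal E[\Sigma]$. The bound for closed sets follows from (7) on dividing by the total volume.

Now let $\mathcal E$ be open and let $G\in\mathcal E$. Two members of $\mathcal G$ that agree on $\Sigma$ differ by at most $2\sqrt d\,\max_x\operatorname{dist}(x,\Sigma)$, which tends to zero in probability. Hence, for small $\tau$ and $\epsilon$, w.h.p. every $s\in\mathcal N(G^\tau,\epsilon)[\Sigma]$ has $G_s\in\mathcal E$. Apply Proposition 3.4(ii), divide by the total volume, and choose $G$ and $\tau$ with $I(G^\tau)<a$. ∎

## Appendix C. Proof of Theorem 4.2

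Two maximizers will have the same pointwise Hessian by strict concavity. They could still differ in the singular part of the Hessian, or by an affine function. The next two lemmas exclude these possibilities.

**Lemma C.1 (No singular part).** *The distributional Hessian of a maximizer $G$ is absolutely continuous in the interior of $\Delta$.*

*Proof.* We pass to log-odds coordinates. For $t\in\mathbb R^d$, let $Z(t)=1+\sum_{\omega\le d}e^{t_\omega}$ and $x(t)=(e^{t_\omega}/Z(t))_{\omega\le d}$. If $\mathcal K$ is a set of payment vectors defining $G$, put
$$k(t)=Z(t)G(x(t))=\max_{s\in\mathcal K}\Big(s_n+\sum_{\omega\le d}s_\omega e^{t_\omega}\Big).$$
Consider the constant-coefficient operator $\mathcal Hk=D^2k-\operatorname{diag}(\nabla k)$, acting on distributions. When $G$ is smooth, $\mathcal Hk$ equals
$$H(t):=Z(t)\,Dx(t)^\top D^2G(x(t))\,Dx(t).$$
Indeed, as operators on $G$, both expressions have the same second-order terms and both vanish on affine functions. By approximation, the identity extends to convex $G$ with the distributional Hessian. Thus $\mathcal Hk=H\,dt+\mu$, where $H$ is computed from the pointwise Hessian and $\mu$ is a singular measure with positive semidefinite values. We must show that $\mu=0$.

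Let $w(t)=\rho(x(t))\det Dx(t)$. Since $\det Dx=\prod_{\omega\le n}x_\omega$,
$$\log w=\log\rho(x(t))+\sum_{\omega\le d}t_\omega-n\log Z.$$
This function has bounded first and second derivatives, and $w$ decays exponentially. A change of variables gives
$$J(G)=\int w\log\det H\,dt+\text{a finite constant independent of }G.\tag{8}$$
For our maximizer, $\int w\,|\log\det H|<\infty$.

Let $\xi$ have independent coordinates with a common smooth even density supported in $[-1,1]$. Put $\zeta_\omega=\epsilon\xi_\omega-\log\mathbb Ee^{\epsilon\xi_1}$. Then
$$\mathbb Ee^{\zeta_\omega}=1,\qquad|\zeta|=O(\epsilon),\qquad|\mathbb E\zeta|=O(\epsilon^2).$$
Define the smooth function $k_\epsilon(t)=\mathbb Ek(t+\zeta)$. It is the supremum, over measurable choices $s(\zeta)\in\mathcal K$, of
$$\mathbb Es_n(\zeta)+\sum_{\omega\le d}\mathbb E\big[s_\omega(\zeta)e^{\zeta_\omega}\big]e^{t_\omega}.$$
All these coefficients lie in $[0,1]$, so $k_\epsilon$ corresponds to some $G_\epsilon\in\mathcal G$. This is the expected score of an agent who sees a free signal with log-likelihood ratios $\zeta$ before choosing from $\mathcal K$.

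Since $\mathcal H$ commutes with convolution, $\mathcal Hk_\epsilon=\mathbb EH(\cdot+\zeta)+\mu_\epsilon$, where $\mu_\epsilon\succeq0$ is the mollification of $\mu$. Fix a ball $B$ centered at the origin. As $k$ is locally Lipschitz, $\|\mathcal Hk_\epsilon\|\le C_B/\epsilon$ on $2B$. For matrices $A\succ0$ and $A'\succeq0$, concavity gives
$$\log\det(A+A')\ge\log\det A+\operatorname{tr}\big((A+A')^{-1}A'\big)\ge\log\det A+\frac{\operatorname{tr}A'}{\|A+A'\|}.$$
Apply this with $A=\mathbb EH(t+\zeta)$ and $A'=\mu_\epsilon(t)$, and apply Jensen's inequality to $\log\det A$. For small $\epsilon$ we have $\int_{2B}\operatorname{tr}\mu_\epsilon\ge\operatorname{tr}\mu(B)$, and $w$ is bounded below on $2B$. Therefore
$$\int w\log\det\mathcal Hk_\epsilon\ge\int\mathbb E[w(t-\zeta)]\log\det H(t)\,dt+c_B\,\epsilon\operatorname{tr}\mu(B)$$
for some $c_B>0$. Taylor's formula gives $|\mathbb Ew(t-\zeta)-w(t)|\le C\epsilon^2w(t)$. By (8),
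$$0\ge J(G_\epsilon)-J(G)\ge c_B\,\epsilon\operatorname{tr}\mu(B)-C\epsilon^2.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $\mu(B)=0$. The ball was arbitrary. ∎

**Lemma C.2 (The whole budget is used).** *If $G$ is a maximizer, then $S_G(\cdot,\omega)$ has essential infimum $0$ and essential supremum $1$ for every $\omega$.*

*Proof.* Relabeling the states is an affine change of coordinates with determinant $\pm1$, so we may take $\omega=1$. Suppose the essential range of $S_G(\cdot,1)$ lies in an interval of length $1-\delta$, where $0<\delta\le1$. Adding a multiple of $x_1$ to $G$ shifts the payments in state 1 and changes neither the other payments nor $J$. So we may assume $S_G(\cdot,1)\in[\delta,1]$.

For $0<h<1$, let $F(x)=(h-x_1)_+^2/(2h)$. Formula (1) gives $S_F(\cdot,1)\in[-1,0]$ and
$$S_F(x,\omega)=(h^2-x_1^2)_+/(2h)\in[0,h/2]\quad\text{for }\omega\ne1.$$
Hence $G_h=(G+\delta F)/(1+h)\in\mathcal G$.

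For $A\succ0$ and $a>0$ we have $\det(A+ae_1e_1^\top)=(1+a(A^{-1})_{11})\det A$ and $(A^{-1})_{11}\ge1/A_{11}$. Put
$$m_h=\int_{x_1<h}\rho,\qquad v_h=\int_{x_1<h}\rho\,\partial_{11}G.$$
The function $z\mapsto\log(1+a/z)$ is convex, so Jensen's inequality yields
$$J(G_h)-J(G)\ge\int_{x_1<h}\rho\log\Big(1+\frac\delta{h\,\partial_{11}G}\Big)-dh\ \ge\ m_h\log\Big(1+\frac{\delta m_h}{hv_h}\Big)-dh.$$
As $h\to0$ we have $m_h\ge ch$, while $v_h\to0$ because $\partial_{11}G$ is integrable. The right side is eventually positive, which is a contradiction. ∎

**Uniqueness.** Let $G$ and $G'$ be maximizers. Their average lies in $\mathcal G$, and $\log\det$ is strictly concave on positive definite matrices. Hence $D^2G=D^2G'$ almost everywhere. By Lemma C.1, $G'-G$ is affine, say $\langle a,\cdot\rangle$. Then $S_{G'}(\cdot,\omega)=S_G(\cdot,\omega)+a_\omega$, and Lemma C.2 forces $a=0$.

**Concentration.** The set $\{G\in\mathcal G:\|G-G^*\|_\infty\ge\epsilon\}$ is compact. By semicontinuity and uniqueness, $I$ has a positive infimum on it. Theorem 4.1 gives the first bound.

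For the second bound, let $x$ be an interior point at which $G^*$ is differentiable. Let $o_\delta(x)$ be the supremum of $\|s-S_{G^*}(x)\|_\infty$ over all rows $s$ that support, at $x$, some $G\in\mathcal G$ with $\|G-G^*\|_\infty\le\delta$. Any limit of such rows as $\delta\to0$ supports $G^*$ at $x$, so $o_\delta(x)\to0$. By dominated convergence, we can fix $\delta$ with $\int\rho\,o_\delta<\epsilon/2$. The law of large numbers gives $\frac1M\sum_io_\delta(\sigma_i)<\epsilon$ w.h.p. Now apply the first bound with $\delta$ in place of $\epsilon$. ∎

## Appendix D. Proofs of the Remaining Results

### D.1 Proof of Corollary 4.3

For $n=2$, formula (1) gives $dS_G(x,1)=(1-x)\,dG'(x)$ and $dS_G(x,2)=-x\,dG'(x)$ as measures on $(0,1)$. Thus every $G\in\mathcal G$ satisfies
$$\int x\,dG'\le1,\qquad\int(1-x)\,dG'\le1.\tag{9}$$
By Jensen's inequality,
$$\int\rho\log\frac{G''L_b}\rho\le\log\int G''L_b\le0,$$
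with equality when $G''=\rho/L_b$.

The derivative of $b\mapsto\int\rho\log L_b$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$, because $\rho$ is bounded below. So the maximizing $b$ is interior, and $\int x\rho/L_b=\int(1-x)\rho/L_b$. The average of these two integrals with weights $b$ and $1-b$ is one, so both equal one. The stated payments therefore lie in $[0,1]$. They define a proper rule with $G''=\rho/L_b$, which must be the maximizer. If $\rho$ has mean $\frac12$, then $b=\frac12$. For uniform $\rho$ the payments are $1-(1-x)^2$ and $1-x^2$.

Now let $n\ge3$ and let $\rho$ be uniform. A function $\frac a2\|x\|_2^2+\text{affine}$ has payments with range of length $a$ in each state, so it belongs to $\mathcal G$ only if $a\le1$. The spherical score, with expected score $\|x\|_2$, belongs to $\mathcal G$. In orthonormal coordinates on the hyperplane $\sum_\omega x_\omega=1$, the Hessian determinants of $\frac12\|x\|_2^2$ and $\|x\|_2$ are $1$ and $1/(n\|x\|_2^{n+1})$. Since $\int\rho\|x\|_2^2=2/(n+1)$, Jensen's inequality gives
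$$J(\|\cdot\|_2)-J(\tfrac12\|\cdot\|_2^2)\ge\frac{n+1}2\log\frac{n+1}2-\log n>0.\qquad∎$$

### D.2 Proof of Theorem 4.4

We use two facts from Brenier (1991) and McCann (1997).

- For convex $G$ and Borel $B$, we have $\int_{\{\nabla G\in B\}}\det D^2G\le|B|$.
- There is a convex $G_Y$ whose gradient carries $\rho$ to the uniform law on $Y$. This gradient $\mathsf T$ is unique almost everywhere, and $\det D^2G_Y=|Y|\rho$ almost everywhere.

The conditioned tables are exactly $\mathcal G_Y[\Sigma]$, where $\mathcal G_Y=\{G\in\mathcal G:\nabla G\in Y\text{ a.e.}\}$ is compact. Normalize $G_Y(0)=\frac34$. Convexity and $Y\subseteq[-\frac14,\frac14]^d$ give $S_{G_Y}(\cdot,n)\in[\frac14,\frac34]$. The other payments differ from this one by at most $\frac14$, so $G_Y\in\mathcal G_Y$.

For every $G\in\mathcal G_Y$,
$$J(G)-\int\rho\log\rho\le\log\int\det D^2G\le\log|Y|,$$
and $G_Y$ attains equality. Conversely, equality forces $\det D^2G=|Y|\rho$. The first fact then shows that the image of $\rho$ under $\nabla G$ is dominated by the uniform law on $Y$. Both are probability measures, so they coincide, and $\nabla G=\mathsf T$. Thus all maximizers of $J$ on $\mathcal G_Y$ differ from $G_Y$ by constants.

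Since $0\in\operatorname{int}Y$, we have $\mathcal N(G_Y^\tau,\epsilon')\subseteq\mathcal G_Y$ for small $\epsilon'$. By (6) and Proposition 3.4(ii), $W(\mathcal G_Y,\Sigma)\ge aM$ w.h.p. for each $a<\Phi(G_Y)$. Now apply (7) to the compact set of functions in $\mathcal G_Y$ at distance at least $\delta$ from all maximizers. The supremum of $\Phi$ on that set is less than $\Phi(G_Y)$, so the set has exponentially small conditional probability. The last paragraph of Appendix C, with slopes in place of rows, gives the stated bound.

For the example, $\frac14S^{\rm Br}$ has stakes $(x_\omega-x_n)/4$. This is an affine bijection from $\Delta$ onto a simplex $Y$ satisfying the hypotheses, and it is the gradient of a convex function. Hence it is the Brenier map when $\rho$ is uniform. A row with these stakes deviates from its average by $(x_\omega-1/n)/4$ in state $\omega$. So its stakes lie in $Y$ exactly when all these deviations are at least $-1/(4n)$. ∎

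### D.3 Proof of Corollary 4.5

Weak convergence is uniform over the compact class $\mathcal G$. Hence, for each $\epsilon>0$, w.h.p.
$$\mathbb P_\Sigma(\operatorname{mar}_k(G_s)>\epsilon)\le\eta_k\le\mathbb P_\Sigma(\operatorname{mar}_k(G_s)\ge-\epsilon).$$
The first event is open and the second is closed, so Theorem 4.1 applies to both. We check that their rates agree as $\epsilon\to0$.

By compactness and semicontinuity, the maximum of $J$ on $\{\operatorname{mar}_k\ge-\epsilon\}$ decreases to its maximum on $\{\operatorname{mar}_k\ge0\}$. For the other side, take $\tilde G$ with positive margin and any $G$ with nonnegative margin. Since $\operatorname{mar}_k$ is concave, $(1-\tau)G+\tau\tilde G$ has positive margin. Its entropy is at least $J(G)+d\log(1-\tau)$. This proves the limit.

Mixing $\tilde G$ with a small amount of the Brier score shows that $I_k<\infty$. Finally, $I_k=0$ exactly when the set $\{\operatorname{mar}_k\ge0\}$ contains a global maximizer, and the only one is $G^*$. ∎

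### D.4 Proof of Corollary 4.6

(i) Misreporting $x$ as $x'$ under $S^{\rm Br}$ costs $\frac12\|x-x'\|_2^2\ge\frac1{2n}\|x-x'\|_1^2$. So $(1-n\beta)S+n\beta S^{\rm Br}$ is $\beta$-strongly proper for every proper $S$. The data of the $\beta$-strongly proper rules therefore have volume at least $(1-n\beta)^{NM}|\mathcal G[\Sigma]|$. The fraction in question is at most $(1-n\beta)^{-NM}\eta_k$, and Corollary 4.5 applies.

(ii) Let $m(x)=\min\{x,1-x\}$. The limiting gain in payment from working is
$$\int_0^1G-G(\tfrac12)=\frac12\int m^2\,dG'.$$
It equals $0$ for the zero rule, $\frac14$ for $G=\max\{x,1-x\}$, and $\frac1{12}$ for the Brier score. The first two values give the stated margins.

If work has nonnegative margin under $G$, then $\int m^2\,dG'\ge\frac13$. By (9), $\int dG'\le2$. Since $1-4m^2\ge0$, it follows that $\int(1-4m^2)G''\le\frac23$. Jensen's inequality gives
$$J(G)\le\log\tfrac23-\int_0^1\log(1-4m^2)=\log\tfrac23+2-2\log2.$$
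By Corollary 4.3, $J^*=\log2$. Hence $I_{\rm work}\ge\lambda\log(12/e^2)$. Here $\lambda=2$ for tables and $\lambda=1$ for expected scores. Since $(e^2/12)^2<0.38$ and $e^2/12<0.62$, the claim follows for $\beta=0$.

Let $0<\beta<\frac12$. With two states, $S$ is $\beta$-strongly proper exactly when $S-2\beta S^{\rm Br}$ satisfies the properness inequalities. The payments of this difference are then monotone in the report, and their endpoint values show that they lie in $[0,1-2\beta]$. So the $\beta$-strongly proper rules are exactly the mixtures $2\beta S^{\rm Br}+(1-2\beta)S'$ with $S'$ proper. This affine correspondence preserves fractions of volume. W.h.p. the Brier score strictly induces shirking, so such a mixture can induce work only if $S'$ does. The fraction is therefore no larger than it is for $\beta=0$. ∎
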